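# Supply-Chain Games with Adversarial Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier repeatedly quotes wholesale prices to a learning newsvendor, while costs, retail prices and demands follow an arbitrary sequence. The supplier never sees the demand and does not know the retailer's algorithm. We show that the supplier can still earn the Stackelberg value of the empirical distribution of the sequence. If the retailer's regret and the volatility of its orders add up to at most $B\in[T^{1/4},T]$, the supplier's minimax regret over $T$ rounds is $\Theta(B^{1/3}T^{2/3})$, the same as for i.i.d. data. We then characterize what a leader can guarantee in any compact Stackelberg game with hidden adversarial states: it is exactly the convex envelope of the Stackelberg value. Finally, when the retailer also sets the retail price, no pair of algorithms gives sublinear regret to both firms, although a vertically integrated chain can learn.

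## 1 Introduction

In the basic model of a decentralized supply chain, a supplier quotes a wholesale price and a retailer responds by solving a newsvendor problem [17]. The predicted outcome is a Stackelberg equilibrium (SE). Computing it requires a demand distribution, which the firms seldom have.

Cesa-Bianchi, Cesari, Osogami, Scarsini and Wasserkrug [7] asked whether learning can replace this knowledge, and gave two answers. Two separate firms can learn the SE if the data are i.i.d., the demand is uncensored and has a density bounded below, and each firm runs a prescribed algorithm. A vertically integrated chain, which has only one decision maker, can learn even from adversarial and censored data. This leaves open whether a *decentralized* chain can learn without a stochastic model.

There are reasons for doubt. The equilibrium profit depends on a demand that the supplier never observes. Orders reflect the state of the retailer's algorithm, which may lag far behind the market. Moreover, the equilibrium profit can exceed the profit of every fixed price, so minimizing regret over prices is not enough.

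**Our contribution.** We measure the supplier against the Stackelberg value of the empirical distribution of costs, retail prices and demands. For i.i.d. data, our benchmark is the one in [7].

Theorem 1 gives a supplier algorithm whose regret is controlled, on every sequence and against every retailer, by two quantities. One is the retailer's own regret. The other is the volatility of its orders at a repeated price, and an example shows that it cannot be omitted. If their sum is at most $B$, the supplier's regret is $O(B^{1/3}T^{2/3})$. Both firms therefore have sublinear regret when the retailer uses gradient ascent on censored sales (Corollary 1).

For i.i.d. data the volatility term disappears, and the same algorithm leads every no-regret retailer to the SE (Theorem 2). The rate is optimal already in that case (Theorem 3).

The property behind these results is that the Stackelberg value is convex in the distribution. Theorem 4 shows that convexity is the exact criterion in general compact games: a leader who sees only the follower's actions and its own payoffs can guarantee the convex envelope of the Stackelberg value, and nothing more. This gives a positive answer for any number of products with concave revenues (Corollary 2).

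The price-making retailer of [7] falls on the other side. There, one of the two firms must have linear regret, even if they design their algorithms together and observe the demand (Theorem 5).

**Related work.** The stage game is that of Lariviere and Porteus [17], who also write the supplier's profit as a function of the quantity. Zhao, Zhu and Haskell [22] price against a retailer whose beliefs have bounded variation. Their benchmark is a supplier who can predict the orders, so it depends on the retailer's behavior, whereas ours depends only on the market. Deligiannis, Scarsini and Venel [9] study a Bayesian version with public censored sales.

Deng, Schneider and Sivan [10] and Lin and Chen [18] show how to earn the Stackelberg value against a no-regret follower in a fixed, known game. Brown, Schneider and Vodrahalli [4] and Scheid et al. [20] treat fixed unknown games, with positive results for followers who have low regret on time intervals.

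The closest works with adversarial states are by Camara, Hartline and Johnsen [6] and Collina, Roth and Shao [8]. Their principal observes each state, forecasts the next one, and competes with the best fixed policy. They too must limit the agent's private information, which is the role of volatility here. Our leader observes no state, and our benchmark can exceed the payoff of every fixed action. Convex envelopes appear as optimal guarantees in constrained online learning [19]; see also [15] on uninformed forecasters.

Our algorithm uses inverse-gap weighting [1, 12], randomization between adjacent levels as in calibration [11], and a minimax step in the style of Blackwell [3]. The lower bound adapts the perturbed equal-revenue instances of posted pricing [16]. That gradient ascent has low regret against projections is known [5].

## 2 Stage game and convexity of the Stackelberg value

**The stage game.** Let $\mathcal D$ be any distribution on $[0,1]^3$ for the production cost $C$, the retail price $P$ and the demand $D$. A wholesale price $w\in[0,1]$ and an order $q\in[0,1]$ give the utilities
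$$u_S(w,q)=q\,(w-\mathbb E[C]),\qquad u_R(w,q)=\mathbb E[P\min\{q,D\}]-qw .$$
Let $\Delta(w,q)=\max_{q'}u_R(w,q')-u_R(w,q)$. An SE is a maximizer of $u_S$ on the compact set $\{\Delta=0\}$. The maximum is the *Stackelberg value* $S(\mathcal D)$.

**Convexity.** The retailer's response to a price is a quantile, which is nonlinear in $\mathcal D$. The price that induces a given quantity, however, is linear in $\mathcal D$.

**Lemma 1.** *Let $h(x)=\mathbb E[P\,\mathbb I\{D\ge x\}]$. Then $S(\mathcal D)=\max_{x\in[0,1]}x\,(h(x)-\mathbb E[C])$. In particular, $S$ is convex.*

*Proof.* The function $h$ is nonincreasing and left-continuous, and $u_R(w,q)=\int_0^q(h(x)-w)\,dx$. So $x$ is a best response to the price $h(x)$. If $x>0$, it is not a best response to any higher price. ∎

## 3 Learning the Stackelberg value

Before play, Nature draws $(C_t,P_t,D_t)_{t\le T}$ from an arbitrary joint law on $([0,1]^3)^T$. Deterministic sequences are a special case. In round $t$:

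1. The supplier announces a wholesale price $W_t\in[0,1]$.
2. The retailer orders $Q_t\in[0,1]$.
3. The supplier observes $Q_t$ and $C_t$, and earns $(W_t-C_t)Q_t$.
4. The retailer observes $P_t$ and the sales $\min\{Q_t,D_t\}$. It earns $\rho_t(Q_t,W_t)$, where $\rho_t(q,w)=P_t\min\{q,D_t\}-qw$.

Unless stated otherwise, the retailer may know more, even the whole sequence. It cannot foresee the supplier's random draws.

Let $\mathcal D_T$ be the average of the laws of $(C_t,P_t,D_t)$ over $t\le T$. This is the empirical distribution if the sequence is deterministic, and the common law if it is i.i.d. The *supplier's regret* is
$$\mathrm{Reg}_T=T\,S(\mathcal D_T)-\mathbb E\sum_{t=1}^T(W_t-C_t)Q_t .$$

The *retailer's regret* is its largest gain from imposing a floor and a cap on its orders at each price:
$$R_T=\sup_{I(\cdot)}\ \mathbb E\sum_{t=1}^T\Big[\rho_t\big(\Pi_{I(W_t)}(Q_t),W_t\big)-\rho_t(Q_t,W_t)\Big].$$
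Here $I(w)\subseteq[0,1]$ is a closed interval depending measurably on $w$, and $\Pi$ denotes projection. One-point intervals give the usual comparison with all price-contingent ordering rules.

Let $t^-$ be the last round before $t$ with the same price. The *volatility* is
$$V_T=\mathbb E\sum_{t:\ t^-\text{ exists}}|Q_t-Q_{t^-}| .$$

Two examples explain these definitions. In both, $C_t=0$, $D_t=1$, and the retailer best responds to the current $P_t$, so that $R_T=0$.

- Let $P_t=1/2$ in the first half of the rounds and $P_t=1$ in the second. Then $S(\mathcal D_T)=3/4$, but every fixed price earns at most $1/2$ per round on average.
- Let $P_t$ be i.i.d. uniform on $\{1/2,1\}$. Again $S(\mathcal D_T)=3/4$, and now every supplier strategy earns at most $1/2$ per round. So $R_T$ alone cannot control $\mathrm{Reg}_T$.

**Arbitrary sequences.** Fix an integer $K\ge1$. The supplier uses the prices $\mathcal W=\{n/K^2:1\le n\le K^2\}$. To the price $w=n/K^2$ it attaches the *target quantity*
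$$x(w)=(n\bmod K)/K\ \in\ \mathcal X=\{0,1/K,\dots,(K-1)/K\}.$$
The set $\mathcal W_x$ of prices with target $x$ consists of $K$ points spaced $1/K$ apart. The smallest is at most $1/K$ and the largest exceeds $1-1/K$. The retailer need not know the targets.

The supplier remembers the last order $\beta(w)$ received at each price. For each target $x$, it sometimes offers the price at which selling $x$ units would just match its current profit. It does so with probability inversely proportional to the shortfall $x-\beta(w)$. Every round then has the same weight in the retailer's regret for not ordering at least $x$ at the prices in $\mathcal W_x$. A low-regret retailer can therefore keep refusing only if the marginal value at $x$ is low on average over the *whole* sequence.

Formally, given $\beta:\mathcal W\to[0,1]$ and $z\in[0,1]$, we seek a distribution $\pi$ on $\mathcal W$ and a cost forecast $\gamma\in[0,1]$ such that, for all $x\in\mathcal X$ and $v,c\in[0,1]$,
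$$
\begin{aligned}
x(v-c)\le{}&\sum_{w\in\mathcal W}\pi(w)(w-c)\beta(w)+xK^2\sum_{w\in\mathcal W_x}\pi(w)\,(x-\beta(w))_+\,(v-w)\\
&+(x-z)(\gamma-c)+\frac3K .
\end{aligned}\tag{1}
$$
It suffices to impose this for $v,c\in\{0,1\}$, so (1) is a system of $4K$ linear inequalities in $(\pi,\gamma)$.

> **Algorithm 1.** Input: $T$ and $K$. Set $z_1=0$ and $\beta_1(w)=x(w)$. For $t=1,\dots,T$:
> 1. Find $(\pi_t,\gamma_t)$ satisfying (1) for $(\beta_t,z_t)$.
> 2. Draw $W_t\sim\pi_t$, and observe $Q_t$ and $C_t$.
> 3. Set $\beta_{t+1}(W_t)=Q_t$, keeping the other entries.
> 4. Set $z_{t+1}=\Pi_{[0,1]}\big(z_t+(\gamma_t-C_t)/\sqrt T\big)$.

**Theorem 1.** *For every law of the sequence and every retailer, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le \frac{4T}{K}+\sqrt T+2K^2\,(R_T+V_T+K).$$
*If $T^{1/4}\le B\le T$, $K=\lceil(T/B)^{1/3}\rceil$ and $R_T+V_T\le B$, then $\mathrm{Reg}_T\le29\,B^{1/3}T^{2/3}$.*

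The main step is to show that the algorithm is well defined. This is done in Appendix A.1.

**Lemma 2.** *System (1) has a solution for every $\beta$ and $z$.*

*Proof of Theorem 1.* Apply Lemma 1 to $\mathcal D_T$ and round the maximizer down to a point $x\in\mathcal X$. Put $v_t=P_t\mathbb I\{D_t\ge x\}$. Since $h$ is nonincreasing,
$$\mathbb E\sum_t x(v_t-C_t)\ge T\,S(\mathcal D_T)-T/K .$$
Let $\widehat Q_t=\beta_t(W_t)$ and
$$G_t(q)=\mathbb I\{W_t\in\mathcal W_x\}\big[\rho_t(\max\{q,x\},W_t)-\rho_t(q,W_t)\big].$$
Each unit below $x$ brings revenue at least $v_t$. Hence $G_t(q)\ge\mathbb I\{W_t\in\mathcal W_x\}(x-q)_+(v_t-W_t)$.

Now use (1) in round $t$ with $(v,c)=(v_t,C_t)$. Given the past and Nature's sequence, $W_t$ has law $\pi_t$. Also, the standard bound for projected gradient ascent [23] gives $\sum_t(x-z_t)(\gamma_t-C_t)\le\sqrt T$. Summing over $t$ and taking expectations,
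$$T\,S(\mathcal D_T)\le\mathbb E\sum_t(W_t-C_t)\widehat Q_t+xK^2\,\mathbb E\sum_tG_t(\widehat Q_t)+\sqrt T+\frac{4T}K .\tag{2}$$

It remains to replace $\widehat Q_t$ by $Q_t$. Both $G_t$ and $q\mapsto(W_t-C_t)q$ are $1$-Lipschitz, and $\widehat Q_t=Q_{t^-}$ except at the first use of a price. Let $R_T^x\in[0,R_T]$ and $V_T^x\le V_T$ be the retailer's regret and volatility restricted to rounds with $W_t\in\mathcal W_x$. The interval $[x,1]$ shows that $\mathbb E\sum_tG_t(Q_t)\le R^x_T$. Therefore
$$\mathrm{Reg}_T\le\frac{4T}K+\sqrt T+(V_T+K^2)+K^2\,(R^x_T+V^x_T+K),\tag{3}$$
which implies the first claim. For the second, use $K\le2(T/B)^{1/3}$ and $T/B\le B^{1/3}T^{2/3}$. ∎

**A gradient retailer with censored demand.** Consider a retailer who runs the usual gradient rule [14, 23] separately at each price. After the $n$-th use of a price, in round $t$, it sets its next order at that price to
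$$\Pi_{[0,1]}\Big(Q_t+\big(P_t\mathbb I\{D_t\ge Q_t\}-W_t\big)/\sqrt n\Big).$$
The only information it needs about the demand is whether the stock sold out.

**Corollary 1.** *If this retailer faces Algorithm 1 with $K=\lceil T^{1/7}\rceil$, then $\mathrm{Reg}_T=O(T^{6/7})$ and $R_T=O(T^{9/14})$, uniformly over all sequences.*

The proof is in Appendix A.2. We do not claim that these exponents are optimal for this particular retailer.

**Convergence to the SE against any no-regret retailer.** Call the interaction *stochastic* if each $(C_t,P_t,D_t)$ has the same law $\mathcal D$ and is independent of the joint history of prices and orders up to and including $(W_t,Q_t)$. In this case $R_T=\mathbb E\sum_t\Delta(W_t,Q_t)$, the ordinary regret against best responses.

**Theorem 2.** *Let $1\le B\le T$ and $K=\lceil(T/B)^{1/3}\rceil$. In every stochastic interaction with $R_T\le B$, Algorithm 1 satisfies $\mathrm{Reg}_T\le13\,B^{1/3}T^{2/3}$, whatever the volatility. If moreover $B=o(T)$ and the SE $(w^\star,q^\star)$ of $\mathcal D$ is unique, then*
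$$\frac1T\sum_{t=1}^T\mathbb E\,\big\|(W_t,Q_t)-(w^\star,q^\star)\big\|_1\longrightarrow0 .$$

*Proof.* Start from (2). By independence, the supplier's prediction errors telescope at each price:
$$\mathbb E\sum_t(W_t-C_t)(\widehat Q_t-Q_t)=\mathbb E\sum_{w\in\mathcal W}(w-\mathbb E[C])\big(\beta_1(w)-\beta_{T+1}(w)\big)\le K^2 .$$
At the first use of a price, $G_t(\widehat Q_t)=0$ by the choice of $\beta_1$. At a later use, its conditional expectation given the prices and orders so far is at most $\Delta(W_{t^-},Q_{t^-})$. Since $t\mapsto t^-$ is injective and $\Delta\ge0$, we get $\mathbb E\sum_tG_t(\widehat Q_t)\le R_T$. Thus $\mathrm{Reg}_T\le4T/K+\sqrt T+K^2(R_T+1)$, which gives the bound.

Let $\nu$ be a weak limit point of the average law of $(W_t,Q_t)$. Then $\int\Delta\,d\nu=0$ and $\int u_S\,d\nu\ge S(\mathcal D)$. So $\nu$ is the point mass at the SE, which proves the convergence. ∎

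**A matching lower bound.** Theorems 1 and 2 are optimal in both $B$ and $T$.

**Theorem 3.** *For every $1\le B\le T$ and every supplier strategy, there is a stochastic interaction with $R_T\le B$, $V_T=0$ and $\mathrm{Reg}_T\ge\frac18B^{1/3}T^{2/3}$.*

*Proof.* Let $C=0$ and $P=1$. Begin with the demand law $\mathbb P(D\ge x)=\min\{1,1/(2x)\}$ on $[0,1]$. A best response to it is $q_0(w)=\min\{1,1/(2w)\}$. The retailer always orders $q_0(W_t)$. Then $V_T=0$, the supplier earns at most $1/2$ per round, and the law of the prices does not depend on the true demand.

Put $m=\lceil(T/B)^{1/3}\rceil$ and split $[1/2,1)$ into $m$ intervals of length $\delta=1/(2m)$. One of them, $[a,b)$, contains $q_0(W_t)$ in at most $T/m$ rounds in expectation. Define the true demand by moving the mass of $[a,b)$ to $b$. This raises $h$ to $1/(2a)$ on $(a,b]$ and leaves it unchanged elsewhere.

If $q_0(w)\notin[a,b)$, it is still a best response. Otherwise $1/(2b)<w\le1/(2a)$, the order $b$ is optimal, and
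$$\Delta(w,q_0(w))\le\delta\Big(\frac1{2a}-\frac1{2b}\Big)\le2\delta^2 .$$
Hence $R_T\le2\delta^2T/m\le B/2$. By Lemma 1, $S\ge b/(2a)\ge1/2+\delta/2$. So $\mathrm{Reg}_T\ge T/(4m)\ge\frac18B^{1/3}T^{2/3}$. ∎

On this instance, the retailer can also keep $R_T\le B$ against *every* supplier, by switching to best responses before its orders in $[a,b)$ number more than $2T/m$. Against the given supplier, Markov's inequality shows that it never switches with probability at least $1/2$. The lower bound then loses only a factor $2$.

## 4 When vertical integration is needed

We now determine which games allow a guarantee like Theorem 1, and then return to the price-making retailer.

**General Stackelberg games.** Let $\mathcal A$, $\mathcal B$ and $\mathcal Y$ be compact metric spaces of leader actions, follower actions and states. We assume that $\mathcal A$ has no isolated points. This holds for prices, and for any leader who can attach a payoff-irrelevant signal in $[0,1]$ to its action.

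The payoffs $\sigma(a,b,y)$ of the leader and $\rho(a,b,y)$ of the follower are continuous, and uniformly Lipschitz in $b$. We extend all functions linearly to distributions. The set $\mathcal P(\mathcal Y)$ of distributions on $\mathcal Y$ carries the weak topology. Breaking ties against the leader, define
$$S(\mu)=\sup_{a\in\mathcal A}\ \min\big\{\sigma(a,b,\mu):b\in\operatorname{argmax}\rho(a,\cdot,\mu)\big\}.$$
For the game of Section 2 this agrees with the earlier definition (Appendix A.4). A *minorant* is a continuous $\ell:\mathcal Y\to\mathbb R$ with $\ell(\mu)\le S(\mu)$ for all $\mu$. The closed convex envelope of $S$ is $\operatorname{vex}S(\mu)=\sup_\ell\ell(\mu)$, with the supremum over minorants.

Nature draws $y_1,\dots,y_T$ from an arbitrary joint law, with average marginal $\mathcal D_T$. In round $t$ the leader plays $a_t$. The follower, who may know Nature's sequence, then picks a mixed action $\xi_t$ and draws $b_t\sim\xi_t$. The leader knows $\sigma$ and $\rho$, but observes only $b_t$ and $\sigma(a_t,b_t,y_t)$. The hidden state may encode the follower's entire utility function.

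Here we only need the follower's external regret at each leader action:
$$R^{\rm ext}_T=\sup_{E,\varphi}\ \mathbb E\sum_t\mathbb I\{a_t\in E\}\big[\rho(a_t,\varphi(a_t),y_t)-\rho(a_t,b_t,y_t)\big],$$
where $E\subseteq\mathcal A$ and $\varphi:\mathcal A\to\mathcal B$ are measurable. The volatility is $V_T=\mathbb E\sum_t\|\xi_t-\xi_{t^-}\|$, where $t^-$ is the previous use of $a_t$ and $\|\cdot\|$ is the Wasserstein-1 distance. Against any fixed finite set of leader actions, the follower can ensure $R_T^{\rm ext}+V_T=o(T)$. It suffices to run Exp3 [2] on a fine net of $\mathcal B$, separately for each leader action.

Call $f:\mathcal P(\mathcal Y)\to\mathbb R$ *attainable* if for every $\varepsilon>0$ there are a finite set $\mathcal A_0\subseteq\mathcal A$ and a constant $\kappa$ with the following property. For every $T$, some leader strategy with actions in $\mathcal A_0$ guarantees
$$\mathbb E\sum_{t=1}^T\sigma(a_t,b_t,y_t)\ge T f(\mathcal D_T)-\varepsilon T-\kappa\,(1+R^{\rm ext}_T+V_T)$$
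for every law of the states and every follower.

**Theorem 4.** *A continuous $f$ is attainable if and only if $f\le\operatorname{vex}S$. In particular, a continuous Stackelberg value is attainable if and only if it is convex.*

Convexity has an economic meaning: revealing public information about the state never lowers the leader's expected equilibrium payoff. The proof, given in Appendix A.3, does not provide sharp rates.

**Corollary 2.** *Let a supplier sell $d$ products, with prices $w$ and orders $q$ in $[0,1]^d$. A state is a cost vector $c\in[0,1]^d$ together with a revenue function $u$ that is concave, nondecreasing, $1$-Lipschitz in each coordinate and zero at the origin. The payoffs are $(w-c)\cdot q$ and $u(q)-w\cdot q$. Then the Stackelberg value is attainable.*

**The price-making retailer.** In the adversarial model of [7], the state contains a nonincreasing demand curve $d_t:[0,1]\to[0,1]$. The retailer chooses both a retail price $p$ and a quantity $q$, and earns $p\min\{q,d_t(p)\}-wq$. An integrated chain has regret $\widetilde O(T^{2/3})$ in this model [7, Theorem 6].

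For two separate firms, the Stackelberg value is no longer convex. The next result is stronger than the necessity part of Theorem 4, since it also covers a retailer who tries to help the supplier.

**Theorem 5.** *There is $c_0>0$ such that the following holds for all large even $T$. Take any two strategies for the firms. They may share randomness and may observe $d_1,\dots,d_t$ before acting in round $t$. Then $\max\{\mathrm{Reg}_T,R^{\rm ext}_T\}\ge c_0T$ on one of two fixed deterministic sequences with zero production costs.*

*Proof.* Both curves below have the same mass market, but they have different premium segments:
$$d^A(p)=\begin{cases}1&p\le\frac1{12}\\ \frac16&\frac1{12}<p\le\frac14\\ 0&p>\frac14\end{cases}\qquad\qquad d^B(p)=\begin{cases}1&p\le\frac1{12}\\ \frac1{24}&p>\frac1{12}.\end{cases}$$
The first sequence uses $d^A$ throughout. The second uses $d^A$ for $T/2$ rounds and then $d^B$.

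*Stage games.* Under either curve, a price $p>1/12$ brings revenue at most $1/24$. This revenue is reached with a quantity at most $1/6$. A choice with $p\le1/12$ and $q>0$ can be optimal only if $w\le1/12$, and it then earns at most $1/12-w$. That is less than $1/24-w/6$ when $w>1/20$. Since best responses have nonnegative payoff,
$$\text{under either curve, every best response to }w>1/20\text{ has }wq\le1/24.\tag{4}$$
Under $d^A$, the only best response to $w<1/20$ is $(p,q)=(1/12,1)$. So the first sequence has Stackelberg value $1/20$.

Under the equal mixture of the two curves, a price $p>1/12$ brings revenue at most
$$\max\Big\{\tfrac14\cdot\tfrac12\big(\tfrac16+\tfrac1{24}\big),\ \tfrac1{48}\Big\}=\tfrac5{192}.$$
So $(1/12,1)$ is the only best response whenever $w<1/12-5/192=11/192$. The second sequence therefore has value at least $11/192$. Put $\theta=1/19$, so that $1/20<\theta<11/192$.

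Let $\Delta_A,\Delta_B\ge0$ be the retailer's losses relative to a best response, as functions of $(w,p,q)$. They are lower semicontinuous. Each is therefore bounded away from zero on any compact set that contains no best response. Suppose the theorem fails. Then along a sequence of even horizons there are strategies with $\mathrm{Reg}_T\le o(T)$ and $R_T^{\rm ext}=o(T)$ on both sequences.

*First sequence.* Here $\mathbb E\sum_t\Delta_A\le R_T^{\rm ext}$. Fix $\eta>0$. By (4), the compact sets $\{wq\ge1/20+\eta\}$ and $\{w\ge\theta,\ wq\ge1/22\}$ contain no best response. They are thus visited $o(T)$ times in expectation. If $N$ is the expected number of rounds with $W_t\ge\theta$, the supplier earns at most
$$\big(\tfrac1{20}+\eta\big)T-\big(\tfrac1{20}-\tfrac1{22}\big)N+o(T).$$
It also earns at least $T/20-o(T)$. Since $\eta$ is arbitrary, $N=o(T)$.

*Second sequence.* The first half of the play has the same law as before. Consider the deviation that best responds to $d^B$ whenever $w\ge\theta$. It loses at most $2N$ in the first half, so
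$$\mathbb E\sum_{t>T/2}\mathbb I\{W_t\ge\theta\}\,\Delta_B\le R_T^{\rm ext}+2N=o(T).$$
The compact set $\{wq\ge\theta\}$ lies in $\{w\ge\theta\}$, and by (4) it contains no best response. It is therefore visited $o(T)$ times in expectation in both halves. The supplier earns at most $\theta T+o(T)$, so $\mathrm{Reg}_T\ge(11/192-\theta)T-o(T)$. This is a contradiction. ∎

## A Missing proofs and technical details

### A.1 Proof of Lemma 2

**Known cost.** We first fix $\gamma\in[0,1]$ and construct $\pi=\pi^\gamma$ satisfying (1) for $c=\gamma$ and all $x,v$.

For $j\in\{0,\dots,K\}$ and $x\in\mathcal X$, let $w_{j,x}$ be the smallest $w\in\mathcal W_x$ with
$$w\ge\gamma\quad\text{and}\quad x(w-\gamma)\ge j/K,$$
if there is one. Let $m_j$ be the measure giving each existing $w_{j,x}$ the mass $1/(x-\beta(w_{j,x}))_+$, where $1/0=\infty$. Let $M_j$ be its total mass.

We have $M_0=\infty$, because $1\in\mathcal W_0$ ensures that $w_{0,0}$ exists. We have $M_K=0$, because all targets are below $1$. Choose $k$ with $M_k\ge K^2>M_{k+1}$.

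- If $M_k<\infty$, take $\lambda\in(0,1]$ with $\lambda M_k+(1-\lambda)M_{k+1}=K^2$. Set $\pi=(\lambda m_k+(1-\lambda)m_{k+1})/K^2$.
- If $M_k=\infty$, set $\lambda=0$. Start from $m_{k+1}/K^2$ and put the remaining probability on a price $w_{k,x}$ with $\beta(w_{k,x})\ge x$.

In both cases, for every $x$ and $w\in\mathcal W_x$,
$$K^2\pi(w)(x-\beta(w))_+=\lambda\,\mathbb I\{w=w_{k,x}\}+(1-\lambda)\,\mathbb I\{w=w_{k+1,x}\}.\tag{5}$$

Every $w$ in the support of $\pi$ has $0\le w-\gamma\le1$ and $x(w)(w-\gamma)\ge k/K$. Hence $(w-\gamma)\beta(w)\ge k/K-(x(w)-\beta(w))_+$. There are $K$ targets, so (5) gives
$$\sum_w\pi(w)(w-\gamma)\beta(w)\ge\frac{k-1}K.\tag{6}$$

Fix $x$ and $v$. Put $s_j=v-w_{j,x}$ if $w_{j,x}$ exists, and $s_j=0$ otherwise. We claim that
$$x(v-\gamma)\le\frac{j+1}K+xs_j.\tag{7}$$
Note that any $w\in\mathcal W_x$ violating one of the two conditions on $w_{j,x}$ has $x(w-\gamma)\le j/K$.

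If $w_{j,x}$ exists, then either $w_{j,x}\le1/K$ or $w_{j,x}-1/K$ is such a violating price. Either way $x(w_{j,x}-\gamma)\le(j+1)/K$, which is (7). If $w_{j,x}$ does not exist, the largest price of $\mathcal W_x$ is violating and exceeds $v-1/K$. This again gives (7).

Average (7) over $j=k,k+1$ with weights $\lambda,1-\lambda$. By (5),
$$x(v-\gamma)\le\frac{k+2}K+xK^2\sum_{w\in\mathcal W_x}\pi(w)(x-\beta(w))_+(v-w).$$
Together with (6), this is (1) for $c=\gamma$.

**Unknown cost.** Let $F(\pi,\gamma;x,v,c)$ be the right side of (1) minus the left side. It is affine in $(\pi,\gamma)$, and
$$F(\pi,\gamma;x,v,c)=F(\pi,\gamma;x,v,\gamma)+(\gamma-c)\Big(\sum_w\pi(w)\beta(w)-z\Big).$$
Given any distribution of $(x,v,c)$ on $\mathcal X\times\{0,1\}^2$, choose $\gamma=\mathbb E[c]$ and $\pi=\pi^\gamma$. The first term is then nonnegative and the second has mean zero. By the minimax theorem, a single pair $(\pi,\gamma)$ makes $F\ge0$ on all of $\mathcal X\times\{0,1\}^2$. Since $F$ is affine in $(v,c)$ for each $x$, (1) follows. ∎

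### A.2 Proof of Corollary 1

Fix a price $w$ that is used $n_w$ times, and an interval $I$. At the $n$-th use, in round $t$, write $q_n=Q_t$ and $g_n=P_t\mathbb I\{D_t\ge q_n\}-w$. Then $g_n\in[-1,1]$ is a supergradient of $\rho_t(\cdot,w)$ at $q_n$.

Let $d_n$ be the distance from $q_n$ to $I$. We have $d_{n+1}\le|q_n+g_n/\sqrt n-\Pi_I(q_n)|$. Squaring and rearranging,
$$\rho_t(\Pi_I(q_n),w)-\rho_t(q_n,w)\le g_n(\Pi_I(q_n)-q_n)\le\frac{\sqrt n}2(d_n^2-d_{n+1}^2)+\frac1{2\sqrt n}.$$
The sum over $n$ is at most $\frac32\sqrt{n_w}$. The volatility at $w$ is at most $\sum_{n\le n_w}n^{-1/2}\le2\sqrt{n_w}$.

By Cauchy–Schwarz, $R_T+V_T\le\frac72K\sqrt T$ and $R^x_T+V^x_T\le\frac72\sqrt{KT}$. So (3) gives $\mathrm{Reg}_T=O(T/K+K^{5/2}\sqrt T+K^3)$. Both claims follow from the choice of $K$. ∎

### A.3 Proof of Theorem 4

After rescaling, we may assume that $\sigma\in[0,1]$, that both payoffs are $1$-Lipschitz in $b$, and that $\mathcal B$ has diameter at most $1$. We begin with a lemma about a single minorant.

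**Lemma 3.** *Let $\ell$ be a minorant and $\varepsilon>0$. There are finitely many nonempty open sets $O_j\subseteq\mathcal A$, actions $b^j\in\mathcal B$ and numbers $\Gamma_j\ge0$ with the following property. For all $a^j\in O_j$ and $\beta_j\in\mathcal P(\mathcal B)$, there is a distribution $\pi$ on the indices such that, for all $y$,*
$$\sum_j\pi(j)\Big[\sigma(a^j,\beta_j,y)+\Gamma_j\big(\rho(a^j,b^j,y)-\rho(a^j,\beta_j,y)\big)\Big]\ge\ell(y)-\varepsilon .$$

*Proof.* Fix $\mu$. Since $\ell(\mu)\le S(\mu)$, there is an action $a$ against which every best response gives the leader more than $\ell(\mu)-\varepsilon$. Let $b$ be one of these best responses.

The set $\{b':\sigma(a,b',\mu)\le\ell(\mu)-\varepsilon\}$ is compact and contains no best response. So the nonnegative gap $\rho(a,b,\mu)-\rho(a,b',\mu)$ is bounded away from zero on it. For large $\Gamma$, therefore,
$$\sigma(a,b',\mu)+\Gamma\big(\rho(a,b,\mu)-\rho(a,b',\mu)\big)>\ell(\mu)-\varepsilon\qquad\text{for all }b'\in\mathcal B .$$
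By continuity and compactness of $\mathcal B$, this remains true when $a$ and $\mu$ vary in small open neighborhoods. By linearity, $b'$ may be replaced by any distribution.

Cover $\mathcal P(\mathcal Y)$ by finitely many of these neighborhoods of $\mu$, and let $(O_j,b^j,\Gamma_j)$ be the corresponding data. Whatever $a^j$ and $\beta_j$ are, every $\mu$ has an index $j$ for which the inequality holds. The minimax theorem [21] gives $\pi$. ∎

**Sufficiency.** Let $f\le\operatorname{vex}S$ be continuous and fix $\varepsilon>0$. By compactness there are minorants $\ell_1,\dots,\ell_N$ with $f\le\max_i\ell_i+\varepsilon$. Apply Lemma 3 to each of them, obtaining $(O_{ij},b^{ij},\Gamma_{ij})$. Put $\Gamma=\max\Gamma_{ij}$.

Choose $M$ so large that every distribution on $\{1,\dots,N\}$ is within $\ell^1$-distance $\varepsilon$ of one with entries in $\{1/M,2/M,\dots,1\}$. Since $\mathcal A$ has no isolated points, we can pick *pairwise distinct* actions $a^{imj}\in O_{ij}$ for $1\le m\le M$. They form $\mathcal A_0$. The index $m$ records the probability with which minorant $i$ is selected. This will let us undo the sampling bias in the follower's regret.

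*The strategy.* Let $n$ be an integer to be fixed later. Let $\beta_t(a)$ be the empirical distribution of the last $n$ responses to $a$, or an arbitrary distribution if there have been fewer. In round $t$ the leader acts as follows.

1. It computes weights $\lambda_t(i)\propto\exp\big(-T^{-1/2}\sum_{s<t}L_s(i)\big)$ and rounds them to $m_t(i)/M$ as above.
2. For each $i$, it takes $\pi_{t,i}$ from Lemma 3, applied to the actions $a^{i\,m_t(i)\,j}$ and their predicted responses under $\beta_t$.
3. It draws $i_t$ with probabilities $m_t(\cdot)/M$, draws $j_t\sim\pi_{t,i_t}$, and plays $a_t=a^{i_t\,m_t(i_t)\,j_t}$.
4. It sets $L_t(i)=\mathbb I\{i_t=i\}\,(1-\sigma(a_t,b_t,y_t))\,M/m_t(i)\in[0,M]$.

Define the prediction errors $e_t=\|\beta_t(a_t)-\xi_t\|$ and $\mathcal E=\mathbb E\sum_te_t$. Define also the predicted payoffs
$$r_t(i)=\sum_j\pi_{t,i}(j)\,\sigma\big(a^{i\,m_t(i)\,j},\beta_t(a^{i\,m_t(i)\,j}),y_t\big).$$

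*The leader competes with every $i$.* For nonnegative losses, exponential weights with rate $\eta$ has regret at most $(\ln N)/\eta+\frac\eta2\sum_{t,i}\lambda_t(i)L_t(i)^2$ (see, e.g., [7, Lemma 2]). Here this is at most $(\ln N+M^2)\sqrt T$.

Condition on the past and on Nature's sequence. The mean of $L_t(i)$ differs from $1-r_t(i)$ by at most $M$ times the mean of $e_t$. The mean of the leader's payoff differs from $\sum_i\lambda_t(i)r_t(i)$ by at most $\varepsilon$ plus the mean of $e_t$. Hence, for every $i$,
$$\mathbb E\sum_t\sigma(a_t,b_t,y_t)\ge\mathbb E\sum_tr_t(i)-\varepsilon T-(\ln N+M^2)\sqrt T-(2M+1)\mathcal E.\tag{8}$$

*Each $i$ earns its minorant.* For $a=a^{imj}$, put $g_t(a)=\rho(a,b^{ij},y_t)-\rho(a,\beta_t(a),y_t)$. The conditional probability of playing $a$ is $\mathbb I\{m_t(i)=m\}\frac mM\pi_{t,i}(j)$. So Lemma 3 gives
$$T\ell_i(\mathcal D_T)-\varepsilon T\le\mathbb E\sum_tr_t(i)+\sum_{m,j}\frac{M\,\Gamma_{ij}}m\ \mathbb E\sum_t\mathbb I\{a_t=a^{imj}\}\,g_t(a^{imj}).$$
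Discard the pairs $(m,j)$ whose expectation is negative, and bound the remaining coefficients by $M\Gamma$. Replacing $\beta_t(a_t)$ by $\xi_t$ changes the sum of the remaining expectations by at most $\mathcal E$. Since the actions are distinct, that sum then becomes the gain of a single deviation in the definition of $R^{\rm ext}_T$. Therefore
$$\mathbb E\sum_tr_t(i)\ge T\ell_i(\mathcal D_T)-\varepsilon T-M\Gamma\,(R^{\rm ext}_T+\mathcal E).\tag{9}$$

*The predictions are accurate.* Fix an action $a$. Its first $n$ uses contribute at most $n$ to $\mathcal E$. At its $k$-th use, for $k>n$, let $\bar\xi$ be the average of the follower's mixed actions at the previous $n$ uses. Then $\|\bar\xi-\xi_t\|$ is at most the sum of the last $n$ volatility terms at $a$. Over all actions and uses, these distances total at most $nV_T$ in expectation.

For a fixed $1$-Lipschitz $g:\mathcal B\to[0,1]$, the quantity $\int g\,d(\beta_t(a)-\bar\xi)$ is an average of $n$ martingale differences bounded by $1$. We set the differences to zero for uses that never occur. The expected absolute value of the average is at most $n^{-1/2}$. By the Arzelà–Ascoli theorem, these functions $g$ have finite nets of any accuracy. So the expected contribution of $\|\beta_t(a)-\bar\xi\|$ at the $k$-th use is at most some $\omega_n$, where $\omega_n\to0$ depends only on $\mathcal B$. Summing over $a$ and $k\le T$,
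$$\mathcal E\le|\mathcal A_0|\,(n+\omega_nT)+nV_T.\tag{10}$$

None of $M$, $\Gamma$ and $\mathcal A_0$ depends on $n$. Choose $n$ with $(2M+1+M\Gamma)|\mathcal A_0|\,\omega_n\le\varepsilon$. Combine (8)–(10) for the index $i$ maximizing $\ell_i(\mathcal D_T)$, and bound the $\sqrt T$ term by $\varepsilon T$ plus a constant. This gives the required inequality with $5\varepsilon$ in place of $\varepsilon$.

**Necessity.** Let $f$ be continuous and attainable. Take a convex combination $\mu=\sum_{k=1}^r\alpha_k\mu_k$. Split the horizon into $r$ consecutive phases of lengths $\alpha_kT+O(1)$, with independent states of law $\mu_k$ in phase $k$.

In phase $k$, let the follower answer each $a\in\mathcal A_0$ with a fixed best response to $\mu_k$ that is worst for the leader. Then $R^{\rm ext}_T=0$ and $V_T\le r|\mathcal A_0|$. The leader's expected payoff in each round of phase $k$ is at most $S(\mu_k)$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $f(\mu)\le\sum_k\alpha_kS(\mu_k)$.

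So the epigraph of $f$, which is closed, contains the closed convex hull of the epigraph of $S$. By the Hahn–Banach theorem, that hull is the epigraph of $\operatorname{vex}S$ [13, Chapter I]. Hence $f\le\operatorname{vex}S$. ∎

### A.4 Proof of Corollary 2

The state space is compact in the uniform norm. Given $\mu$, let $\bar c$ and $U$ be the mean cost and the mean revenue function. Let $S^+(\mu)$ be the Stackelberg value with ties broken in favor of the supplier. Define
$$H(q)=\lim_{\delta\downarrow0}\frac{U(q)-U((1-\delta)q)}{\delta}.$$
The limit exists by concavity. It is linear in $\mu$ by bounded convergence.

*$S^+$ is convex.* If $q$ is a best response to $w$, comparing it with $(1-\delta)q$ gives $w\cdot q\le H(q)$. Conversely, $U$ has a supergradient in $[0,1]^d$ at every interior point, and by taking limits at every boundary point too. A supergradient $w_\delta$ at $(1-\delta)q$ satisfies $\delta\,w_\delta\cdot q\ge U(q)-U((1-\delta)q)$. Any limit point $w$ of the $w_\delta$ is a supergradient at $q$ with $w\cdot q\ge H(q)$, and $q$ is a best response to it. Hence
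$$S^+(\mu)=\sup_q\,\big(H(q)-\bar c\cdot q\big),$$
a supremum of linear functions of $\mu$.

*Ties do not matter.* Let $q$ be a best response to $w$, and let $q'$ be any best response to $w'=(1-\delta)w+\delta\bar c$. Adding the two optimality inequalities gives $(w'-w)\cdot(q'-q)\le0$. This means $(w-\bar c)\cdot q'\ge(w-\bar c)\cdot q$. So $(w'-\bar c)\cdot q'\ge(1-\delta)(w-\bar c)\cdot q$, and letting $\delta\to0$ gives $S=S^+$.

*Continuity.* The best-response correspondence has a closed graph. So $S^+$ is upper semicontinuous and $S$ is lower semicontinuous. Thus $S$ is continuous and convex, and Theorem 4 applies. ∎
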